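# A Conical Algorithm with Convergent Bounds for Optimizing over Efficient Sets of Weakly Analytic Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a continuous function over the efficient set of a convex multiple objective program with a compact feasible set. Thoai's conical algorithm converges to a minimizer over the weakly efficient set, and with three or more criteria this point can be dominated. We add a test that removes cones containing no efficient outcome. If the criteria and constraints are weakly analytic with known constancy spaces, and the partition is exhaustive, then for any number $k$ of criteria the lower and upper bounds converge to the minimum over the efficient set, and every cluster point is efficient and optimal. For polynomial criteria and constraints, a Lipschitz objective and a regular subdivision, $O(\varepsilon^{-(k-1)D})$ cones yield a certified $\varepsilon$-optimal efficient solution, where $D$ is the product of the degrees. The algorithm attains this order on some instances.

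**Key words:** Multiple objective programming, Optimizing over efficient sets, Conical algorithm, Directions of constancy, Error bounds

## 1. Introduction

We consider the multiple objective programming problem

$$\max\ c_i(x)\ (i=1,\dots,k),\quad \text{s.t. } x\in X=\{x\in\mathbb R^n: g_j(x)\ge 0\ (j=1,\dots,m)\}, \tag{MOP}$$

where $k\ge2$, $X$ is nonempty and compact, and all $c_i,g_j$ are concave on $\mathbb R^n$. These functions may take the value $-\infty$, but are finite on a neighbourhood of $X$.

Write $c=(c_1,\dots,c_k)$. A point $x\in X$ is *efficient* if $y\in X$ and $c(y)\ge c(x)$ force $c(y)=c(x)$. It is *weakly efficient* if no $y\in X$ is strictly better in all criteria. Given a continuous function $f$ on $X$, and with $E_X$ denoting the set of efficient points, we study the problem

$$v^*=\inf\{f(x):x\in E_X\}. \tag{P}$$

Minimizing over the weakly efficient points instead gives a relaxation (P′).

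Problem (P) goes back to Philip [13]. For linear data there are finite algorithms (cf. [5, 6] and the survey [19]). For nonlinear convex data, Thoai [15, Proposition 7] proved that, under exhaustive partition, each cluster point of his conical algorithm solves (P′). It solves (P) *provided that it is efficient*, which is impossible whenever the two optimal values differ. For $k=2$ he avoids this proviso by a choice of the first cone, and he notes that this choice is unavailable for $k\ge3$.

The inner approximation method of [18] and the Moment–SOS method of Huang, Nie and Wang [11] for convex polynomial problems also concern (P′). Limit sets of multiobjective branch and bound methods are studied in [7]. For polynomial data, (P) can in principle be solved by quantifier elimination [3], at a cost at least exponential in $n$. Apart from this, we know of no method with lower bounds converging to $v^*$ for general convex quadratic problems with three criteria.

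Our aim is to remove the proviso for every $k$. We assume that the criteria and constraints are weakly analytic (Assumption (A) below) and that their directions of constancy are known. This covers all concave polynomials and all concave real analytic functions on $\mathbb R^n$. The main result, Proposition 5, gives lower and upper bounds converging to $v^*$, efficient incumbents, and optimality of all cluster points for (P). No constraint qualification or error bound constant is needed. Branching takes place in the outcome space, and all subproblems are convex programs when $f$ is convex.

The conical scheme is that of [15]. Weakly analytic functions and the continuity result in Proposition 1 are due to Bank et al. [2]. Directions of constancy were used in [4] to characterize the efficiency of a single point, and their computation is treated in [17]. Our contribution is a test that uses them to exclude a whole cone, together with its analysis. Its guess of the tight constraints is in the spirit of active set identification [8].

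Section 2 describes the problem in the outcome space. Section 3 presents the algorithm and its convergence, and Section 4 bounds the number of cones for polynomial data. Section 5 shows that (A) cannot simply be dropped, and that subproblems of the kind used in [15] cannot by themselves give convergent lower bounds.

## 2. Formulation in the outcome space

We write $e$ for the vector of ones, $e^i$ for the unit vectors and $\|\cdot\|$ for the Euclidean norm. After adding constants to the criteria, we assume that $1\le c_i(x)\le b$ on $X$, with $b$ known. The set

$$G=\{z\in\mathbb R^k_+: z\le c(x)\text{ for some }x\in X\}$$

is compact. Put $r=k+m$ and

$$h_i(x,z)=c_i(x)-z_i\ \ (i=1,\dots,k),\qquad h_{k+j}(x,z)=g_j(x)\ \ (j=1,\dots,m).$$

For $z\in G$, the set

$$X(z)=\{x\in\mathbb R^n:h_j(x,z)\ge0\ (j=1,\dots,r)\}=\{x\in X:c(x)\ge z\}$$

is nonempty, compact and convex. Define

$$\sigma_j(z)=\max\{h_j(x,z):x\in X(z)\},\qquad I(z)=\{j:\sigma_j(z)=0\}.$$

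By the definition of efficiency,

$$E_X=\{x\in X:\sigma_i(c(x))=0\ (i=1,\dots,k)\}. \tag{1}$$

The *constancy space* of a function $h$ is the linear subspace

$$N(h)=\{u:h(x+\tau u)=h(x)\text{ for all }x\in\mathbb R^n,\ \tau\in\mathbb R\}.$$

Let $N_j$ be the constancy space of $h_j(\cdot,z)$, which does not depend on $z$. We take these spaces as known. For $I\subseteq\{1,\dots,r\}$, let $P_I$ be the orthogonal projection with kernel $\bigcap_{j\in I}N_j$, with $P_\emptyset=0$. The point $y+P_I(x-y)$ differs from $x$ by an element of this kernel, so

$$h_j\big(y+P_I(x-y),z\big)=h_j(x,z)\qquad (j\in I,\ x,y\in\mathbb R^n). \tag{2}$$

ASSUMPTION (A) (weak analyticity). *If one of the functions $c_i,g_j$ is constant on a segment $[x,y]\subseteq X$, then $y-x$ belongs to its constancy space.*

REMARK 1. (i) A concave real analytic function on $\mathbb R^n$ has this property. If it is constant on a segment, it is constant on the whole line, and hence on all parallel lines [14, Corollary 8.6.1]. For a polynomial $h$, the space $N(h)$ is found from the linear conditions $\nabla h(\cdot)^Tu\equiv0$.

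(ii) The property also holds for $\varphi(Ax)+a^Tx$ with $\varphi$ strictly concave on its domain, and for $-\|Ax-a\|_p$ with $1<p<\infty$.

(iii) A criterion that is a minimum of finitely many concave analytic functions on $\mathbb R^n$ is reduced to (i) by introducing a bounded hypograph variable.

Each $h_j(\cdot,z)$ with $j\in I(z)$ vanishes on the convex set $X(z)$. Therefore (A) implies that

$$P_{I(z)}\text{ is constant on }X(z). \tag{3}$$

The next result is essentially in [2, Section 3.2]. We include its short proof.

PROPOSITION 1. *Under (A), the map $z\mapsto X(z)$ is continuous on $G$ in the Hausdorff metric. Consequently the $\sigma_j$ are continuous, $E_X$ is compact, and (P) has an optimal solution.*

*Proof.* Let $z^\nu\to z$ in $G$, let $x^\nu\in X(z^\nu)$, and put $I=I(z)$. By compactness, $\operatorname{dist}(x^\nu,X(z))\to0$. It remains to approximate points of $X(z)$ by points of $X(z^\nu)$.

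The average of maximizers defining $\sigma_1(z),\dots,\sigma_r(z)$ satisfies $h_j(\cdot,z)>0$ for all $j\notin I$. By concavity, the points with this property are dense in $X(z)$. Let $y$ be one of them and put $w^\nu=y+P_I(x^\nu-y)$. By (3), $w^\nu\to y$. We have $h_j(w^\nu,z^\nu)\ge0$ for $j\in I$ by (2), and for $j\notin I$ and large $\nu$ by continuity. Thus $w^\nu\in X(z^\nu)$ for large $\nu$.

The remaining assertions follow from (1), since a maximizer of $e^Tc$ over $X$ is efficient. □

## 3. Conical algorithm

Subproblems are assumed to be solved exactly, except in Subsection 3.6.

### 3.1. CONICAL PARTITION IN $\mathbb R^k$

Let $S^0=\operatorname{conv}\{e^1,\dots,e^k\}$. A *cone* $K$ is the set of nonnegative multiples of a $(k-1)$-simplex $S\subseteq S^0$. The first cone is $K^0=\mathbb R^k_+$. Let $\underline s$ and $\overline s$ be the componentwise minimum and maximum of the vertices of $S$, and call $\delta(K)=\|\overline s-\underline s\|_\infty$ the *size* of $K$.

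A cone is partitioned by dividing its simplex into finitely many subsimplices. The process is *exhaustive* if the size tends to zero along every infinite nested sequence of cones. By König's lemma, such a process generates only finitely many cones of size above any given positive number.

An example is *Freudenthal's subdivision* [9]. At level $\ell$, the simplex $S^0$ is cut by all hyperplanes $s_i+s_{i+1}+\dots+s_j\in2^{-\ell}\mathbb Z$. This gives $2^{(k-1)\ell}$ simplices of size $2^{-\ell}$ with vertices in $2^{-\ell}\mathbb Z^k$. Each splits into $2^{k-1}$ simplices of the next level.

### 3.2. LOWER BOUNDS

For $s\in\mathbb R^k_+\setminus\{0\}$, let

$$\alpha(s)=\max\{\alpha\ge0: c(x)\ge\alpha s,\ x\in X\}. \tag{4}$$

With $L=kb+k^2b^2$, we associate with a cone $K$ the quantities

$$l(K)=\alpha(\overline s)\,\underline s\in G,\qquad t(K)=L\,\delta(K),$$

$$\mu(K)=\min\{f(x):x\in X(l(K))\}. \tag{5}$$

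Let $x(K)$ be an optimal solution of (5). Since $\alpha(\cdot)$ is nonincreasing, $K'\subseteq K$ implies $l(K')\ge l(K)$ and $\mu(K')\ge\mu(K)$.

PROPOSITION 2. *For every $s\in S$,*

$$l(K)\le\alpha(s)s\le l(K)+t(K)e. \tag{6}$$

*If $x\in E_X$ and $c(x)\in K$, then $l(K)\le c(x)\le l(K)+t(K)e$, and hence $\mu(K)\le f(x)$.*

*Proof.* We have $1/\alpha(s)=\min_{x\in X}\max_i s_i/c_i(x)$. This function is nondecreasing and $1$-Lipschitz in the maximum norm, and it is at least $1/(kb)$ on $S^0$. Hence $\alpha(\overline s)\le\alpha(s)\le kb$ and $\alpha(s)-\alpha(\overline s)\le k^2b^2\delta(K)$. Now (6) follows from $0\le\underline s\le e$ and

$$\alpha(s)s-l(K)=\alpha(s)(s-\underline s)+(\alpha(s)-\alpha(\overline s))\,\underline s .$$

If $x$ is efficient and $c(x)=\gamma s$ with $s\in S$, then $\gamma=\alpha(s)$, since otherwise a solution of (4) would dominate $x$. □

### 3.3. UPPER BOUNDS

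Let $y(K)$ maximize $e^Tc(x)$ over $X(l(K))$. Any point dominating $y(K)$ would lie in $X(l(K))$ and have a larger sum of criteria. So $y(K)$ is efficient, and so is every point of

$$Y(K)=X(c(y(K))).$$

Let $\xi(K)$ minimize $f$ over $Y(K)$. Then $f(\xi(K))\ge v^*$.

### 3.4. DOMINANCE TEST

The test looks for one affine map, of the form (2), that improves every feasible point whose outcome lies in the box (6). Write $l=l(K)$ and $t=t(K)$.

*Step 1.* For $j=1,\dots,r$, compute $\sigma_j(l)$ and a corresponding maximizer $y^j$. Put $\bar y=(y^1+\dots+y^r)/r$. Sort the indices by nondecreasing $\sigma_j(l)$. An *initial segment* is the set of the first $\nu$ indices in this order, where $0\le\nu\le r$.

*Step 2.* For each initial segment $I$ with $\{1,\dots,k\}\not\subseteq I$, compute

$$R_I=\sum_{i=1}^n\max\{|(P_I(x-\bar y))_i|:x\in X(l)\}. \tag{7}$$

This takes $2n$ convex programs with linear objectives.

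*Step 3.* *Reject* $K$ if, for one of these segments,

$$h_j(\bar y\pm R_Ie^i,\,l)>t\qquad\text{for all } j\notin I,\ i=1,\dots,n\text{ and both signs.} \tag{8}$$

Including those of Subsections 3.2 and 3.3, at most $(2n+1)r+4$ subproblems are solved per cone. We also use the notation (7) for other index sets $I$. Since all $h_j(\cdot,l)$ are concave and nonnegative on $X(l)$,

$$h_j(\bar y,l)\ge\sigma_j(l)/r\qquad(j=1,\dots,r). \tag{9}$$

PROPOSITION 3. *If $K$ is rejected, then no $x\in E_X$ has $c(x)\in K$. This does not require (A).*

*Proof.* Suppose $x$ is such a point. By Proposition 2, $x\in X(l)$ and $c(x)\le l+te$. Let $I$ satisfy (8) and put $w=\bar y+P_I(x-\bar y)$.

By (7), $\|w-\bar y\|_1\le R_I$, so $w$ is a convex combination of the points $\bar y\pm R_Ie^i$. Concavity gives $h_j(w,l)>t$ for $j\notin I$. By (2), $h_j(w,l)=h_j(x,l)$ for $j\in I$.

Thus $w\in X$. For a criterion $i\in I$ we have $c_i(w)=c_i(x)$. For a criterion $i\notin I$ we have $c_i(w)>l_i+t\ge c_i(x)$. At least one criterion is of the second kind, so $w$ dominates $x$, a contradiction. □

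PROPOSITION 4. *Assume (A). Let $K_\nu$ be cones with $\delta(K_\nu)\to0$ and $l(K_\nu)\to z$, and let $I=I(z)$. Then, for the quantities belonging to $K_\nu$,*

*(i) $I$ is an initial segment for all large $\nu$;*

*(ii) $R_I\to0$;*

*(iii) there is $\gamma>0$ such that $h_j(\bar y,l(K_\nu))\ge\gamma$ for all $j\notin I$ and all large $\nu$.*

*In particular, if $\sigma_i(z)>0$ for some $i\le k$, then $K_\nu$ is rejected for all large $\nu$.*

*Proof.* By Proposition 1, $\sigma_j(l(K_\nu))\to\sigma_j(z)$, and this limit is zero exactly for $j\in I$. This proves (i) and, with (9), also (iii). Statement (ii) follows from $X(l(K_\nu))\to X(z)$ and (3).

The concave functions $h_j(\cdot,l)$ have a common Lipschitz constant $\Lambda$ on a neighbourhood of $X$, independent of $l$. For large $\nu$, the left side of (8) is therefore at least $\gamma-\Lambda R_I$, which eventually exceeds $t(K_\nu)$. If $\sigma_i(z)>0$ for some $i\le k$, the segment $I$ is among those examined in Step 2. □

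### 3.5. THE ALGORITHM

Fix a tolerance $\varepsilon\ge0$.

**Conical Algorithm:**

*Initialization:* Compute $\mu(K^0)$, $x(K^0)$ and $\xi(K^0)$. Set $\mathcal K_0=\{K^0\}$ and $q=0$.

*Iteration $q$:*

1. Choose $K^q\in\mathcal K_q$ with the least value $\mu(K)$. Set $\mu_q=\mu(K^q)$ and $x^q=x(K^q)$.
2. Let $\xi^q$ be a point with the least value of $f$ among all $\xi(K)$ computed so far. Set $\beta_q=f(\xi^q)$.
3. If $\beta_q-\mu_q\le\varepsilon$, stop.
4. Partition $K^q$ and apply the dominance test to each part. For each part $K$ that is not rejected, compute $\mu(K)$, $x(K)$ and $\xi(K)$.
5. Obtain $\mathcal K_{q+1}$ from $\mathcal K_q$ by replacing $K^q$ with these parts. Go to iteration $q+1$.

The cone $K^0$ contains efficient outcomes, so it too would not be rejected. We can now state the main result.

PROPOSITION 5. *Let the partition process be exhaustive.*

*(i) For every $q$, the point $\xi^q$ is efficient and $\mu_q\le v^*\le\beta_q$. If the algorithm is infinite, every cluster point $x^*$ of $\{x^q\}$ is weakly efficient and satisfies $f(x^*)\le v^*$.*

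*(ii) Assume (A). If $\varepsilon>0$, the algorithm stops after finitely many iterations with an efficient point $\xi^q$ satisfying $f(\xi^q)\le v^*+\varepsilon$.*

*(iii) Assume (A). If $\varepsilon=0$, either the algorithm stops at an optimal solution of (P), or*

$$\lim_{q\to\infty}\mu_q=\lim_{q\to\infty}\beta_q=v^*$$

*and every cluster point of $\{x^q\}$ or of $\{\xi^q\}$ is an optimal solution of (P).*

*Proof.* (i) By Proposition 3, the cones of $\mathcal K_q$ cover $c(E_X)$. In particular $\mathcal K_q\ne\emptyset$, and Proposition 2 gives $\mu_q\le v^*$. The claims about $\xi^q$ and $\beta_q$ were shown in Subsection 3.3.

Let the algorithm be infinite. No cone is selected twice, so $\delta(K^q)\to0$. Let $x^*$ be a cluster point of $\{x^q\}$. Then $f(x^*)\le v^*$, because $f(x^q)=\mu_q$. Suppose that $c(y)>c(x^*)$ for some $y\in X$. For suitable large $q$ and any $s$ in the simplex of $K^q$, (6) gives

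$$c(y)>c(x^q)+t(K^q)e\ge\alpha(s)s.$$

This contradicts the maximality of $\alpha(s)$.

(ii) and (iii). If the algorithm stops, the claims follow from (i). Suppose it is infinite. No $K^q$ is rejected, so by Proposition 4 every cluster point $z$ of $\{l(K^q)\}$ has $\sigma_i(z)=0$ for $i\le k$. By continuity and the compactness of $G$,

$$0\le c_i(y(K^q))-l_i(K^q)\le\sigma_i(l(K^q))\to0\qquad(i=1,\dots,k).$$

The map $X(\cdot)$ is uniformly continuous on $G$. Hence there are points $w^q\in Y(K^q)\subseteq E_X$ with $\|w^q-x^q\|\to0$, and

$$0\le\beta_q-\mu_q\le f(\xi(K^q))-f(x^q)\le f(w^q)-f(x^q)\to0 .$$

So an infinite run is possible only for $\varepsilon=0$, and then both bounds tend to $v^*$. The set $E_X$ is closed and contains all $w^q$ and $\xi^q$. It therefore contains all cluster points of $\{x^q\}$ and $\{\xi^q\}$, and $f$ equals $v^*$ at each of them. □

REMARK 2. Part (i) shows, without (A), that an efficient cluster point solves (P). This is the conditional conclusion of [15, Proposition 7], here for concave data and compact $X$. Parts (ii) and (iii) remove the condition and provide a stopping rule that is always met when $\varepsilon>0$.

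### 3.6. INEXACT SUBPROBLEMS

The subproblem defining $\xi(K)$ has no Slater point and may be hard to solve exactly. It can be avoided. Suppose that, for each subproblem belonging to $K$, we obtain only a feasible point and a valid bound on the optimal value, with a gap of at most $\delta(K)$. Let $\Lambda_f$ be a known Lipschitz constant of $f$ on $X$. We modify the algorithm as follows.

- Use the feasible value of (4) to define $l(K)$, and replace $L$ by $L+1$.
- Use the returned bounds for $\mu(K)$ and for the terms of (7).
- Use the returned feasible points as $x(K)$ and $y^j$, and sort the indices by $h_j(y^j,l)$.
- Do not compute $y(K)$ and $\xi(K)$. Instead, for each initial segment $I\supseteq\{1,\dots,k\}$, compute $R_I$ and put
$$a=\min\{1,\sqrt{R_I}\},\qquad \tilde x=(1-a)x(K)+a\bar y.$$
*Record* $\tilde x$ with the value $f(\tilde x)+2\Lambda_fR_I$ if $2R_I\le\varepsilon$ and $h_j(\tilde x\pm2R_Ie^i,l)\ge0$ for all $j\notin I$, all $i$ and both signs.
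- Let $\beta_q$ be the least recorded value, or $+\infty$ if there is none.

PROPOSITION 6. *Assume (A), an exhaustive partition and $\varepsilon>0$. The modified algorithm stops after finitely many iterations with $\mu_q\le v^*\le\beta_q\le\mu_q+\varepsilon$. The recorded point with value $\beta_q$ lies in $X$, within distance $\varepsilon$ of an efficient point $w$ with $f(w)\le v^*+\varepsilon$.*

*Proof.* The vector $l(K)$ decreases by at most $\delta(K)e$, so Proposition 2 holds with $L+1$. The proof of Proposition 3 needs only that $R_I$ is an upper bound for (7). Proposition 4 is unaffected by errors that tend to zero. In particular $\mu_q\le v^*$.

Let $\tilde x$ be recorded, let $y$ be an efficient point of $X(l)$, and put $w=\tilde x+P_I(y-\tilde x)$. Both $y$ and $\tilde x$ lie in $X(l)$, so $\|w-\tilde x\|_1\le2R_I\le\varepsilon$. By (2) for $j\in I$, and by concavity for $j\notin I$, we get $w\in X$ and $c(w)=c(y)$. Thus $w$ is efficient and $f(w)$ is at most the recorded value. This proves all claims except termination.

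In an infinite run, pass to a subsequence with $l(K^q)\to z$. By Proposition 4, $I=I(z)$ contains $1,\dots,k$ and is eventually an initial segment, and $R_I\to0$. For $j\notin I$ and large $q$,

$$h_j(\tilde x\pm2R_Ie^i,l)\ge\gamma\sqrt{R_I}-2\Lambda R_I\ge0 .$$

So $\tilde x$ is recorded, and

$$\beta_q-\mu_q\le\delta(K^q)+\Lambda_f\big(\sqrt{R_I}\operatorname{diam}X+2R_I\big)\to0,$$

a contradiction. □

## 4. The case of polynomial programming problems

In this section all $c_i,g_j$ are concave polynomials, so (A) holds. Let $d_j$ be the degree of $h_j(\cdot,z)$, where constants count as having degree one, and put

$$D=d_1d_2\cdots d_r.$$

Affine constraints do not contribute to $D$. For example, $D=2$ if $X$ is a polytope, one criterion is quadratic and the others are linear. The letter $C$ denotes positive constants that may depend on the problem data, but not on the cone or on $\varepsilon$.

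### 4.1. ERROR BOUNDS

Hölder error bounds for convex quadratic and polynomial systems are well known (cf. [12, 16]). We prove the form we need, which is uniform in the right-hand side.

PROPOSITION 7. *Let $h$ be a concave polynomial of degree at most $d$, where $d\ge1$. Let $P$ be the orthogonal projection with kernel $N(h)$, and let $B\subset\mathbb R^n$ be compact. There is $C$ such that*

$$\|P(x-y)\|\le C\Big(\max_{[x,y]}h-\min_{[x,y]}h\Big)^{1/d}\qquad(x,y\in B).$$

*Proof.* We may assume that $\rho=\|P(y-x)\|>0$. With $u=P(y-x)/\rho$,

$$h(x+\tau(y-x))-h(x)=h(x+\tau\rho u)-h(x)=\sum_{\nu=1}^d a_\nu(x,u)\rho^\nu\tau^\nu ,$$

where the $a_\nu$ are continuous. They have no common zero with $x\in B$, $u\perp N(h)$ and $\|u\|=1$. Indeed, at such a zero $h$ would be constant on a line with direction $u$, which gives $u\in N(h)$. By compactness, $\max_\nu|a_\nu|$ is bounded away from zero.

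All norms on polynomials of degree at most $d$ are equivalent. So the maximum modulus of the sum over $\tau\in[0,1]$ is at least a positive constant times $\min\{\rho,\rho^d\}$. Since $\rho\le\operatorname{diam}B$, the claim follows. □

PROPOSITION 8. *Let $\varphi_1,\dots,\varphi_p$ be concave polynomials whose degrees have product $D'$, and let $B$ be compact. There is $C$ such that the following holds for all $a\in\mathbb R^p$ and $\eta\ge0$. If $\Omega=\{y:\varphi_j(y)\ge a_j\ (j=1,\dots,p)\}$ meets $B$, and $x\in B$ satisfies $\varphi_j(x)\ge a_j-\eta$ for all $j$, then*

$$\operatorname{dist}(x,\Omega)\le C\eta^{1/D'} .$$

*Proof.* We use induction on the number of nonaffine $\varphi_j$. Since $\operatorname{dist}(x,\Omega)\le\operatorname{diam}B$, we may assume $\eta\le1$. Let $y$ be the point of $\Omega$ nearest to $x$, and let $w=(x+y)/2$. Then $\varphi_j(w)\ge a_j-\eta$ for all $j$.

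Hoffman's theorem [10] states that the distance to the solution set of a consistent linear system is at most $H$ times the largest violation, where $H$ depends only on the coefficient matrix. So some $w'$ with $\|w'-w\|\le H\eta$ satisfies all the affine inequalities. The points $x,y,w,w'$ lie in a fixed ball $B'$, on which the $\varphi_j$ have a Lipschitz constant $\Lambda'$.

Suppose first that $\varphi_j(w)\ge a_j+\Lambda'H\eta$ for every nonaffine $\varphi_j$. This includes the base of the induction. Then $w'\in\Omega$, so $\|x-y\|\le\|x-y\|/2+H\eta$. Hence $\|x-y\|\le2H\eta\le2H\eta^{1/D'}$.

Otherwise $\varphi_j(w)<a_j+\Lambda'H\eta$ for some $\varphi_j$ of degree $d>1$. For $v\in[x,y]$, concavity gives

$$a_j-\eta\le\varphi_j(v)\le2\varphi_j(w)-\varphi_j(2w-v)\le a_j+(2\Lambda'H+1)\eta .$$

By Proposition 7, $\|P(x-y)\|\le C\eta^{1/d}$, where $P$ is the orthogonal projection with kernel $N(\varphi_j)$. Replace the $j$th inequality by the affine inequalities expressing $Pv=Py$. The left-hand sides of the new system depend only on $j$. Its solution set contains $y$ and is contained in $\Omega$, and $x$ violates it by at most $C\eta^{1/d}$. The induction hypothesis, applied on $B'$, gives

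$$\operatorname{dist}(x,\Omega)\le C(\eta^{1/d})^{d/D'}=C\eta^{1/D'}.\qquad\square$$

### 4.2. COMPLEXITY OF THE ALGORITHM

We return to the exact algorithm of Subsection 3.5.

PROPOSITION 9. *Let all $c_i,g_j$ be concave polynomials.*

*(i) If a cone $K$ is not rejected, then*

$$\operatorname{dist}(x,Y(K))\le C\,\delta(K)^{1/D}\qquad\text{for all }x\in X(l(K)).$$

*(ii) If $f$ is Lipschitz on $X$ and Freudenthal's subdivision is used, the algorithm stops after generating $O(\varepsilon^{-(k-1)D})$ cones, as $\varepsilon\downarrow0$.*

*Proof.* (i) Write $l=l(K)$ and $t=t(K)$. Since $X$ is bounded, we may assume $t\le1$.

For nonempty $I$, the seminorms $\|P_Iv\|$ and $\max_{j\in I}\|P_{\{j\}}v\|$ have the same kernel and are therefore equivalent. On $X(l)$ we have $0\le h_j(\cdot,l)\le\sigma_j(l)$. Proposition 7 thus gives

$$R_I\le C\max_{j\in I}\sigma_j(l)^{1/d_j}. \tag{10}$$

Let $j_1,\dots,j_r$ be the sorted indices. Put $I_\nu=\{j_1,\dots,j_\nu\}$ and $D_\nu=d_{j_1}\cdots d_{j_\nu}$, with $D_0=1$. Let $\nu^*$ be the least $\nu$ with $\{1,\dots,k\}\subseteq I_\nu$. We claim that

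$$R_{I_\nu}\le Ct^{1/D_\nu}\qquad(0\le\nu\le\nu^*). \tag{11}$$

This is clear for $\nu=0$. Suppose it holds up to some $\nu<\nu^*$. Since $K$ is not rejected, (8) fails for $I_\nu$ at some index $j\notin I_\nu$. All test points lie in a fixed ball, on which the polynomials have a Lipschitz constant $\Lambda$. By the ordering and (9),

$$\sigma_{j_{\nu+1}}(l)\le\sigma_j(l)\le r\,(t+\Lambda R_{I_\nu})\le Ct^{1/D_\nu}.$$

The corresponding estimates for $j_1,\dots,j_\nu$ were obtained in the earlier steps. Together with (10), they give (11) for $\nu+1$.

Now let $I=I_{\nu^*}$ and $y=y(K)$, and consider the following system in $v$:

$$P_Iv=P_Iy,\qquad h_j(v,l)\ge0\quad(j\notin I).$$

The point $y$ solves it. By (2), every solution lies in $X$ and has $c(v)=c(y)$, so it belongs to $Y(K)$. A point $x\in X(l)$ satisfies the inequalities and violates the equations by at most $2R_I$. The degrees in this system have product $D/D_{\nu^*}$. There are only finitely many sets $I$, so Proposition 8 and (11) yield

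$$\operatorname{dist}(x,Y(K))\le CR_I^{D_{\nu^*}/D}\le Ct^{1/D}.$$

(ii) If $K^q$ is partitioned, then by (i)

$$\varepsilon<\beta_q-\mu_q\le f(\xi(K^q))-f(x(K^q))\le C\delta(K^q)^{1/D}.$$

So only cones of size above $(\varepsilon/C)^D$ are partitioned. There are $O(\varepsilon^{-(k-1)D})$ of them, and each has $2^{k-1}$ parts. □

PROPOSITION 10. *Let $k\ge2$, and let $\kappa_1,\dots,\kappa_p$ be positive even integers. There is a polynomial instance with linear $c$ and $f$, and with $D=\kappa_1\cdots\kappa_p$, on which the algorithm with Freudenthal's subdivision needs at least a constant times $\varepsilon^{-(k-1)D}$ iterations for small $\varepsilon$.*

*Proof.* Take variables $\zeta\in[0,1]^{k-1}$, $u_0\in[0,1]$ and $u_1,\dots,u_p$, subject to $u_j^{\kappa_j}\le u_{j-1}$ for $j=1,\dots,p$. Let

$$c_i=1+\zeta_i\ \ (i<k),\qquad c_k=k+1-e^T\zeta-u_0,\qquad f=-u_p .$$

The efficient points are those with $u_0=\dots=u_p=0$, so $\beta_q=0$ for all $q$. Their outcomes form a set $F$ with nonempty relative interior in $2kS^0$.

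Let $\delta$ be the least power of two exceeding $\varepsilon^D$. For small $\varepsilon$, at least a constant times $\delta^{-(k-1)}$ cones $K$ of size $\delta$ have $2kS\subseteq F$. Such a cone has a vertex $s$ with $s_k=\underline s_k+\delta$, and $l(K)\le2k\underline s$. Take the efficient point with outcome $2ks$, and change it by setting $u_0=\delta$ and $u_j=u_{j-1}^{1/\kappa_j}$. The resulting point lies in $X(l(K))$. Therefore $\mu(K)\le-\delta^{1/D}<-\varepsilon$.

The same bound holds for the ancestors of $K$, and none of these cones is rejected. All of them must be partitioned before the algorithm stops. □

This shows that the exponent is exact for the present algorithm. We do not claim that it is optimal among all algorithms.

## 5. Two limiting examples

We report no numerical experiments. Instead we give two examples with $k=3$ and $c(x)=x$, up to the additive normalization of Section 2.

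First, (A) cannot simply be omitted. This is shown by an example of the kind given in [1]. Let $u=(1,1)/\sqrt2$ and

$$X=\{x\in\mathbb R^3:x_3\ge0,\ \|(x_1,x_2)-x_3u\|\le1-x_3\}.$$

For each unit vector $v>0$ with $v\ne u$, the point $(v,0)$ maximizes $v_1x_1+v_2x_2+\gamma x_3$ for small $\gamma>0$, so it is efficient. The point $(u,0)$ is dominated by $(u,1)$. For $f(x)=\|x-(u,0)\|$, Problem (P) therefore has no optimal solution. In particular, our results do not cover general second-order cone constraints.

Second, consider

$$X=\{x\in\mathbb R^3:x_1^2+x_2^2\le1,\ 0\le x_3\le1\},\qquad f(x)=x_3. \tag{12}$$

Here $v^*=1$, while (P′) has the value $0$. The lower bounds of [15] never exceed $0$, and none of its cluster points is efficient. By Proposition 5, our lower bounds converge to $1$.

This failure is shared by a whole class of methods. Call a deterministic method *black-box* if it learns about $X$ only from optimal solutions, or reports of infeasibility, for subproblems

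$$\min\{\Phi(x,\lambda):x\in X,\ (x,\lambda)\in M\}.$$

It may choose $\Phi$, $M$ and the auxiliary variables $\lambda$ freely on the basis of earlier answers, as long as each feasible subproblem has a solution. All subproblems of the general algorithm in [15] have this form.

PROPOSITION 11. *Suppose a black-box method reports lower bounds on $v^*$ that are valid for every compact $X$ given by linear and convex quadratic inequalities, whichever optimal solutions are returned. On instance (12), every bound reported after finitely many subproblems is at most $0$.*

*Proof.* Let $\Pi\subset X$ be the finite set of points returned so far. Choose a unit vector $u>0$ in $\mathbb R^2$ that differs from $(x_1,x_2)$ for all $x\in\Pi$. Then $u_1x_1+u_2x_2<1$ on $\Pi$. So for small $\gamma>0$, the set

$$X'=\{x\in X:u_1x_1+u_2x_2+\gamma x_3\le1\}$$

contains $\Pi$. Since $\Pi\subseteq X'\subseteq X$, all answers are also correct for $X'$, and the reported bound must be valid for $X'$. The point $(u,0)$ maximizes $u_1x_1+u_2x_2+\gamma x_3$ over $X'$, so it is efficient there. Hence the optimal value for $X'$ is $0$. □

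The dominance test escapes this obstruction because it uses the individual constraints and their constancy spaces.
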